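# Exact Marginalization and Semiparametric Efficiency: Nuisance-Free Experiments for Bounded U-Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistic is $\theta$-oriented if its distribution depends on $\theta$ alone, at every value of $\theta$. It then provides an exact marginal likelihood. We determine how much information such statistics can carry when the observations are i.i.d. and randomization is allowed.

Let $\theta$ be the expectation of a bounded kernel of any degree. We construct an estimator that is asymptotically efficient in the nonparametric model and whose exact distribution, at every sample size, depends only on $\theta$ and on the asymptotic covariance matrix. No coarser reduction preserves efficiency. For real $\theta$, the variance can be eliminated too, at the price of being replaced by its least favourable value. On compact sets where that value is positive, the resulting experiment asymptotically dominates every other nuisance-free subexperiment in Le Cam's sense. The least favourable variance is also attained in semiparametric models defined by polynomial constraints, when the sample space is compact and the kernels are continuous. For an arbitrary i.i.d. model and an arbitrary parameter, we obtain a variational formula for the largest limiting Fisher information of oriented statistics. The constructions use neither a group nor a complete sufficient statistic.

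## 1. Introduction

The most thorough way of removing a nuisance parameter is to replace the data with a statistic whose distribution does not involve it. Likelihoods, posterior distributions and risk functions based on that statistic then involve the parameter of interest only.

### 1.1. Marginalization and nuisance parameters

In a model $\{P_{\theta,\vartheta}\}$, Basu (1977) calls a statistic *$\theta$-oriented* if its distribution is free of $\vartheta$ for every $\theta$. Such statistics underlie the partial sufficiency of Fraser (1956) and Hájek (1967) and the marginal likelihood of Kalbfleisch and Sprott (1970). The familiar examples come from a group or from a special factorization of the likelihood. Basu's survey offers no general method. Battey, Cox and Lee (2024) propose one for parametric models, which produces such transformations when certain differential equations can be solved.

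Hallin, Werker and Zhou (2026), following Hallin and Werker (2003), approach the elimination of nuisances asymptotically. They look for $\sigma$-fields that are exactly nuisance-free in finite samples, retain the semiparametric information, and are singled out by a maximality property in the limit. Their $\sigma$-fields are nuisance-free *at one value* $\theta_0$. Away from $\theta_0$, the restricted experiment in general still depends on $\vartheta$.

The same distinction applies to the similar tests of Wijsman (1958). It also applies to the exact-size tests and intervals for a bounded mean of Orabona (2026), which build on Hoeffding (1977) and Zhu and Duchi (2026). These intervals have optimal asymptotic width, but the power of the tests depends on the nuisance.

We pose the questions of Hallin, Werker and Zhou for subexperiments that are nuisance-free at all $\theta$ simultaneously. How much information can they retain? When are they efficient? Is one of them best?

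The last question has to be understood in Le Cam's ordering, since set inclusion does not give uniqueness even in the limit. If $W$ is a Brownian motion with unknown drift and $B$ is its bridge, then $\operatorname{sign}(W(1))B$ is ancillary but not $B$-measurable. In particular, we do not use the uniqueness assertion in their Proposition 2.2(vi).

### 1.2. Nuisance-free subexperiments

**Example 1.1.** Let $X_1,\dots,X_n$ be i.i.d. on $[0,1]$, with an unspecified distribution of mean $\theta$ and variance $\sigma^2$. The sample mean is efficient, but its distribution depends on the whole law of $X_1$. Replacing each $X_i$ with a Bernoulli$(X_i)$ variable, as in Schlag (2008), yields a $\theta$-oriented statistic but raises the variance to $\theta(1-\theta)$. Rounding to finer and finer grids restores efficiency, while the dimension of the remaining nuisance tends to infinity.

We show that one nuisance coordinate is enough. There is a randomized estimator $T_n=\bar X_n+o_P(n^{-1/2})$ whose exact distribution depends on $(\theta,\sigma^2)$ only, as that of a normal sample mean does.

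The same holds for every *bounded U-parameter* $\theta=\int h\,dP^m$, with $h$ bounded and $m$ arbitrary. These parameters are intrinsic to the problem, because the probability of any event determined by a statistic is one of them. Our results are as follows.

1. In the nonparametric model, everything except $\theta$ and the asymptotic covariance matrix can be eliminated exactly with no loss of efficiency. Nothing more can be (Theorem 2.1 and Corollary 2.1).
2. In any i.i.d. model, and for any parameter, the largest Fisher information per observation of an oriented statistic converges to a limit given by a variational formula (Theorem 3.1).
3. Consider a real U-parameter in a model defined by polynomial constraints, with compact sample space and continuous kernels. An oriented estimator attains the least favourable variance. Under the usual description of the tangent spaces, complete elimination is lossless exactly when the efficiency bound is free of the nuisance (Theorem 3.2).
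4. For a real U-parameter in the nonparametric model, an asymptotically greatest nuisance-free subexperiment exists on compact sets where the least favourable variance is positive. It is Gaussian in the limit and unique up to vanishing Le Cam distance (Theorem 3.3).

### 1.3. Outline of the paper

Section 2 contains the construction. We estimate a characteristic function without bias by a matching polynomial, and we control the estimate on *every* sample. A small uniform correction then turns the resulting signed kernel into a Markov kernel and keeps it exactly oriented.

Some ingredients are borrowed. For $m=1$, the matching polynomial is the product used by McLeish (1974) for the central limit theorem. Matching polynomials go back to Heilmann and Lieb (1972), and the induction that keeps them away from zero is Dobrushin's; see Scott and Sokal (2005). Lou, Bresler and Pananjady (2024) truncate signed kernels to obtain approximate reductions between models.

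Section 3 treats optimality and Section 4 gives applications. The Appendix shows that neither randomization nor boundedness can be dropped in general.

## 2. Exactly oriented estimators

### 2.1. Statistics and polynomial functionals

Let $\mathcal M$ be the set of all probability measures on a standard Borel space $\mathcal X$. The observations $X_1,\dots,X_n$ are i.i.d. with law $P$, and $\mathbb P_n$ is their empirical measure. A *statistic* takes values in a standard Borel space and may depend on an auxiliary uniform variable independent of the observations.

**Definition 2.1.** Let $\rho$ be any map defined on a model $\mathcal P\subseteq\mathcal M$. A statistic is *$\rho$-oriented in $\mathcal P$* if it has the same distribution under any $P,Q\in\mathcal P$ with $\rho(P)=\rho(Q)$.

A *polynomial functional* is a map $\psi(P)=\int h\,dP^m$ on $\mathcal M$, where the kernel $h:\mathcal X^m\to\mathbb R^k$ is bounded, measurable and symmetric. Boundedness is part of the definition. The real polynomial functionals form an algebra. Put $h_P(x)=\int h(x,\cdot)\,dP^{m-1}$ and

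$$
\dot\psi_P=m\{h_P-\psi(P)\},\qquad
\Sigma_\psi(P)=\int\dot\psi_P\dot\psi_P^\top\,dP,\qquad
\Delta_n(P)=n^{-1/2}\sum_{i=1}^n\dot\psi_P(X_i).
$$

The gradient $\dot\psi_P(x)$ is the derivative of $\psi$ at $P$ in the direction $\delta_x-P$. It therefore does not depend on the choice of kernel and obeys the product rule. The matrix $\Sigma_\psi$ is the nonparametric efficiency bound, and is itself a polynomial functional.

The U-statistic with kernel $h$ differs from $\psi(\mathbb P_n)$ by $O(1/n)$, uniformly over samples. By Hoeffding (1948),

$$
\sup_{P\in\mathcal M}E_P\big|\sqrt n\{\psi(\mathbb P_n)-\psi(P)\}-\Delta_n(P)\big|^2=O(1/n).\tag{2.1}
$$

### 2.2. Unbiased estimation of characteristic functions

Let $\varphi$ be a real polynomial functional with kernel $f$ of degree $m$, where $|f|\le H$. Fix $x\in\mathcal X^n$ and write $[n]=\{1,\dots,n\}$. For $I\subseteq[n]$ with $|I|=m$, put $w_I=n\binom nm^{-1}f(x_I)$. For $S\subseteq[n]$ and $\lambda\in\mathbb C$, define

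$$
Z_S(\lambda)=\sum_{\mathfrak m}\prod_{I\in\mathfrak m}\lambda w_I .
$$

The sum runs over all collections $\mathfrak m$ of pairwise disjoint $m$-subsets of $S$, and the empty collection contributes $1$. Disjoint blocks of observations are independent. Hence

$$
E_PZ_S(\lambda)\ \text{ depends on $P$ only through }\varphi(P).\tag{2.2}
$$

**Lemma 2.1.** *Fix an integer $d$. Uniformly over $x\in\mathcal X^n$ and over $J\subseteq[n]$ with $|J|\le d$,*

$$
Z_{[n]\setminus J}(\mathrm i/\sqrt n)=\exp\Big\{\mathrm i\sqrt n\,\varphi(\mathbb P_n)+\tfrac12\Sigma_\varphi(\mathbb P_n)+\tfrac12m^2\varphi(\mathbb P_n)^2\Big\}+O(n^{-1/2}).
$$

*Proof.* All constants below depend on $m$, $H$ and $d$ only. For $j\ne l$,

$$
\sum_I|w_I|\le nH,\qquad \sum_{I\ni j}|w_I|\le mH,\qquad \sum_{I\ni j,l}|w_I|\le\frac{m(m-1)H}{n-1}.\tag{2.3}
$$

Let $|\lambda|\le n^{-1/2}$, with $n$ so large that $2mH|\lambda|\le1/(2m)$. Sorting the collections according to the block that contains $j\in S$, if there is one, gives

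$$
Z_S=Z_{S\setminus\{j\}}+\lambda\sum_{j\in I\subseteq S}w_IZ_{S\setminus I}.\tag{2.4}
$$

We claim that no $Z_S$ vanishes and that

$$
\big|Z_S/Z_{S\setminus\{j\}}-1\big|\le2mH|\lambda|.\tag{2.5}
$$

Start from $Z_\emptyset=1$, and suppose that the claim holds for all sets smaller than $S$. Removing the points of $I\setminus\{j\}$ one at a time gives

$$
\big|Z_{S\setminus I}/Z_{S\setminus\{j\}}\big|\le\{1-1/(2m)\}^{-(m-1)}\le2 .
$$

Now (2.3) and (2.4) give (2.5) for $S$, and hence $Z_S\neq0$.

By (2.5), removing a bounded number of points multiplies $Z_S$ by $1+O(n^{-1/2})$. Insert this in (2.4), and put $a_j=\sum_{I\ni j}w_I$. If $S$ omits at most $m$ points of $[n]$, the last bound in (2.3) yields

$$
Z_S/Z_{S\setminus\{j\}}=1+\lambda a_j+O(1/n).
$$

Consequently $Z_{[n]\setminus I}/Z_{[n]}=1-\lambda\sum_{j\in I}a_j+O(1/n)$ for $|I|=m$. Since $Z_{[n]}'=\sum_Iw_IZ_{[n]\setminus I}$, we obtain

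$$
Z_{[n]}'(\lambda)/Z_{[n]}(\lambda)=\sum_Iw_I-\lambda\sum_ja_j^2+O(1).
$$

Integration from $0$ to $\mathrm i/\sqrt n$ gives

$$
Z_{[n]}(\mathrm i/\sqrt n)=\exp\Big\{\frac{\mathrm i}{\sqrt n}\sum_Iw_I+\frac1{2n}\sum_ja_j^2+O(n^{-1/2})\Big\}.
$$

Here $\sum_Iw_I=n\varphi(\mathbb P_n)+O(1)$ and $a_j=mf_{\mathbb P_n}(x_j)+O(1/n)$. Therefore

$$
n^{-1}\sum_ja_j^2=\Sigma_\varphi(\mathbb P_n)+m^2\varphi(\mathbb P_n)^2+O(1/n).
$$

The exponential has bounded modulus, so the assertion holds for $J=\emptyset$. The general case follows from (2.5). $\square$

**Proposition 2.1.** *Let $\rho:\mathcal M\to\mathbb R^r$ be a polynomial functional, and let $\psi$ consist of its first $k$ coordinates. Let $\xi\in\mathbb R^k$, let $g:\mathbb R^r\to\mathbb R$ be continuous, and let $\epsilon>0$. For all large $n$, there is a bounded measurable $A:\mathcal X^n\to\mathbb C$ such that $E_PA$ depends only on $\rho(P)$ and*

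$$
\sup_{x\in\mathcal X^n}\Big|A(x)-g(\rho(\mathbb P_n))\exp\big\{\mathrm i\sqrt n\,\xi^\top\psi(\mathbb P_n)+\tfrac12\xi^\top\Sigma_\psi(\mathbb P_n)\xi\big\}\Big|\le\epsilon .
$$

*Proof.* Form $Z_S$ from $\varphi=\xi^\top\psi$. The set $\rho(\mathcal M)$ is bounded. By Weierstrass' theorem, $g(\rho)\exp(-m^2\varphi^2/2)$ can be approximated uniformly on $\mathcal M$ by $p(\rho)$, where $p$ is an ordinary polynomial. Let $\gamma$, of degree $d$, be a kernel of the polynomial functional $p(\rho)$, and set

$$
A(x)=\binom nd^{-1}\sum_{|J|=d}\gamma(x_J)\,Z_{[n]\setminus J}(\mathrm i/\sqrt n).
$$

The two factors in each summand use disjoint observations. By (2.2), $E_PA$ is a function of $\rho(P)$. By Lemma 2.1, $A(x)$ equals $p(\rho(\mathbb P_n))$ times the exponential in that lemma, up to $O(n^{-1/2})$ uniformly in $x$. That exponential is bounded, so it suffices to choose $p$ accurately enough and then take $n$ large. $\square$

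### 2.3. The reduction theorem

We write $\succeq$ for the positive semidefinite order.

**Theorem 2.1.** *Let $\rho:\mathcal M\to\mathbb R^r$ be a polynomial functional, and let $\psi$ consist of its first $k$ coordinates. Let $V$ be a continuous map from $\mathbb R^r$ to the symmetric $k\times k$ matrices such that*

$$
D(P):=V(\rho(P))-\Sigma_\psi(P)\succeq0\qquad\text{for all }P\in\mathcal M .
$$

*Then there are $\mathbb R^k$-valued statistics $T_n$ with the following properties.*

*(i) For every $n$, $T_n$ is $\rho$-oriented in $\mathcal M$.*

*(ii) There are standard normal vectors $N_n$, functions of the auxiliary variable, such that*

$$
\sqrt n\{T_n-\psi(P)\}-\Delta_n(P)-D(P)^{1/2}N_n\longrightarrow0
$$

*in probability, uniformly in $P\in\mathcal M$.*

*In particular, the Prokhorov distance between the law of $\sqrt n\{T_n-\psi(P)\}$ and $\mathcal N(0,V(\rho(P)))$ tends to zero uniformly in $P$.*

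*Proof.* Fix $\delta\in(0,1/2)$ and take $n$ large. Split the sample into its first $n_1=\lceil\delta n\rceil$ and its last $n_2=n-n_1$ observations. Let $\mathbb P'$ be the empirical measure of the second part.

*Step 1: an oriented pilot estimator.* Let $H>0$ bound the coordinates of the kernel $h$ of $\psi$. From the first part of the sample, form $k$ groups of $b=\lfloor n_1/(km)\rfloor$ $m$-tuples each, all disjoint. For each tuple $x$ in group $j$, draw a variable with values $\pm H$ and conditional mean $h_j(x)$. Let $\tilde\theta_j$ be the average of the draws in group $j$.

All $kb$ draws are independent, and their laws are determined by $\psi(P)$. Thus $\tilde\theta$ is $\psi$-oriented, and $E_P|\tilde\theta-\psi(P)|^2\le kH^2/b$.

Let $N$ be an independent standard normal vector, and put

$$
Y^0=\sqrt{n_2}\,\psi(\mathbb P')+D(\mathbb P')^{1/2}N .
$$

This makes sense because the hypothesis on $D$ covers empirical measures. By (2.1), $Y^0-\sqrt{n_2}\,\tilde\theta$ is bounded in $L^2$, uniformly in $P$ and in large $n$. Choose $L>4$, depending on $\delta$ but not on $n$ or $P$, such that

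$$
\Pr\nolimits_P\big(|Y^0-\sqrt{n_2}\,\tilde\theta|_\infty>L/4\big)\le\delta.\tag{2.6}
$$

*Step 2: a target distribution on a torus.* Identify $\mathbb R^k/L\mathbb Z^k$ with $C=[-L/2,L/2)^k$. Densities on $C$ are taken with respect to the uniform probability. For an integer $M$, let $\Xi$ be the set of all $\xi=2\pi j/L$ with $j\in\mathbb Z^k$ and $|j|_\infty\le M$, and put

$$
\kappa_\xi=\prod_{l=1}^k\Big(1-\frac{|j_l|}{M+1}\Big).
$$

The Fejér kernel $\sum_{\xi\in\Xi}\kappa_\xi e^{-\mathrm i\xi^\top y}$ is a probability density on $C$, and it concentrates at $0$ as $M\to\infty$. Let $\zeta$ be an independent variable with this density. Choose $M$ so that $\Pr(|\zeta|>\delta)\le\delta$.

Given the second part $x$ of the sample, $Y^*=Y^0+\zeta \pmod L$ has density

$$
q^*(y\mid x)=\sum_{\xi\in\Xi}\kappa_\xi\,c_\xi(x)\,e^{-\mathrm i\xi^\top y},\qquad
c_\xi(x)=\exp\big\{\mathrm i\sqrt{n_2}\,\xi^\top\psi(\mathbb P')-\tfrac12\xi^\top D(\mathbb P')\xi\big\}.
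$$

*Step 3: an exactly oriented version of the target.* For each nonzero $\xi\in\Xi$, apply Proposition 2.1 with $g=\exp(-\xi^\top V\xi/2)$ and sample size $n_2$. For large $n$, we obtain $A_\xi$ such that $E_PA_\xi$ is a function of $\rho(P)$ and $\sup_x|A_\xi-c_\xi|\le\delta/|\Xi|$. Define

$$
q(y\mid x)=1+\frac1{1+\delta}\operatorname{Re}\sum_{\xi\in\Xi\setminus\{0\}}\kappa_\xi\,A_\xi(x)\,e^{-\mathrm i\xi^\top y}.
$$

For every $x$, this function integrates to one and satisfies

$$
q(y\mid x)\ge\frac{q^*(y\mid x)}{1+\delta}\ge0 .
$$

So $q(\cdot\mid x)$ is a probability density, and it contains $q^*(\cdot\mid x)$ as a mixture component of weight $1/(1+\delta)$. We can therefore draw $Y$ from $q(\cdot\mid x)$ in such a way that $Y=Y^*$ with probability at least $1-\delta$, independently of the pilot.

The unconditional density of $Y$ involves $P$ only through the numbers $E_PA_\xi$. Hence $Y$ is $\rho$-oriented.

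*Step 4: unwrapping.* Let $T_n$ be the unique point such that

$$
\sqrt{n_2}\,T_n\equiv Y\pmod L,\qquad \sqrt{n_2}\,(T_n-\tilde\theta)\in C .
$$

The statistics $\tilde\theta$ and $Y$ are independent, and each is $\rho$-oriented. So $T_n$ is $\rho$-oriented.

Outside an event of probability at most $3\delta$, we have $Y=Y^*$, $|\zeta|\le\delta$ and $|Y^0-\sqrt{n_2}\,\tilde\theta|_\infty\le L/4$. In that case $\sqrt{n_2}\,T_n=Y^0+\zeta$, so that

$$
\sqrt n\{T_n-\psi(P)\}=\sqrt n\{\psi(\mathbb P')-\psi(P)\}+\sqrt{n/n_2}\,\big\{D(\mathbb P')^{1/2}N+\zeta\big\}.
$$

By (2.1), the mean squared difference between the first term on the right and $\Delta_n(P)$ is $O(\delta)+O(1/n)$, with constants depending only on $h$. Apply (2.1) also to $\rho$ and $\Sigma_\psi$. Uniform continuity of $V$ and of the matrix square root on compact sets gives $D(\mathbb P')^{1/2}-D(P)^{1/2}\to0$ in probability, uniformly in $P$. Finally, $n/n_2\to1/(1-\delta)$.

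Thus the difference in (ii) tends to zero in probability, uniformly in $P$, when first $n\to\infty$ and then $\delta\to0$. Let $\delta=\delta_n\to0$ slowly enough, and put $T_n=0$ for the finitely many initial $n$. This proves (i) and (ii). The last assertion follows from Lindeberg's theorem, because the gradients are uniformly bounded. $\square$

**Corollary 2.1.** *Let $\psi:\mathcal M\to\mathbb R^k$ be a polynomial functional.*

*(i) There are estimators $T_n$ whose exact distribution depends only on $(\psi(P),\Sigma_\psi(P))$ and which satisfy $\sqrt n\{T_n-\psi(P)\}=\Delta_n(P)+o_P(1)$, uniformly in $P\in\mathcal M$.*

*(ii) Let $\rho$ be any map on $\mathcal M$. There are $\rho$-oriented estimators with $\sqrt n\{T_n-\psi(P)\}\Rightarrow\mathcal N(0,\Sigma_\psi(P))$ under every $P$ if and only if $(\psi,\Sigma_\psi)$ is a function of $\rho$.*

*Proof.* For (i), apply Theorem 2.1 to $(\psi,\Sigma_\psi)$, with $D=0$. This also proves sufficiency in (ii). Conversely, if $\rho(P)=\rho(Q)$, then $T_n$ has the same law under $P$ and $Q$. Consistency gives $\psi(P)=\psi(Q)$. Equality of the limit laws then gives $\Sigma_\psi(P)=\Sigma_\psi(Q)$. $\square$

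## 3. Orientation and semiparametric efficiency

### 3.1. The information of oriented statistics in arbitrary models

Let $\mathcal P\subseteq\mathcal M$ be any model and $\rho$ any map on $\mathcal P$. Fix $P\in\mathcal P$ and a centred $s\in L^2(P)$. Put $S_n=n^{-1/2}\sum_is(X_i)$ and, for a statistic $T$ of $n$ observations,

$$
\mathcal I_n(T)=\operatorname{Var}_P\big(E_P[S_n\mid T]\big).
$$

If $s$ is the score of a path that is differentiable in quadratic mean, this is the Fisher information of $T$ per observation along that path (Le Cam and Yang, 1988).

Let $\mathcal R$ be the algebra of real polynomial functionals whose restrictions to $\mathcal P$ are functions of $\rho$. Call $(\varphi,\omega)\in\mathcal R^2$ a *dominated pair* if $\omega\ge\Sigma_\varphi$ on all of $\mathcal M$. Define

$$
\mathcal I^\dagger(P,s)=\sup\bigg\{\frac{\big(\int\dot\varphi_P\,s\,dP\big)^2}{\omega(P)}:\ (\varphi,\omega)\text{ a dominated pair},\ \omega(P)>0\bigg\}.
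$$

**Theorem 3.1.** *For every $n$, every statistic $T$ that is $\rho$-oriented in $\mathcal P$ satisfies $\mathcal I_n(T)\le\mathcal I^\dagger(P,s)$. There are $\rho$-oriented statistics $T_n$ with $\mathcal I_n(T_n)\to\mathcal I^\dagger(P,s)$.*

*Proof.* We use the identity

$$
\mathcal I_n(T)=\sup_g\frac{\operatorname{Cov}_P(g(T),S_n)^2}{\operatorname{Var}_Pg(T)},\tag{3.1}
$$

where $g$ ranges over bounded measurable functions and $0/0=0$.

Let $T$ be oriented and let $g$ be bounded. For $Q\in\mathcal M$, put $\varphi(Q)=E_Qg(T)$ and $\omega(Q)=n\operatorname{Var}_Qg(T)$. Both functionals belong to $\mathcal R$. We have $\dot\varphi_Q=\sum_{i=1}^nu_i$, where

$$
u_i(x)=E_Q[g(T)\mid X_i=x]-\varphi(Q).
$$

The variables $u_i(X_i)$ are projections of $g(T)$ on mutually orthogonal subspaces. The Cauchy–Schwarz and Bessel inequalities give

$$
\Sigma_\varphi(Q)\le n\sum_i\int u_i^2\,dQ\le\omega(Q).
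$$

So $(\varphi,\omega)$ is a dominated pair. Moreover, $\operatorname{Cov}_P(g(T),S_n)=n^{-1/2}\int\dot\varphi_Ps\,dP$. The upper bound now follows from (3.1).

Conversely, let $(\varphi,\omega)$ be a dominated pair with $\omega(P)>0$. Apply Theorem 2.1 to $(\varphi,\omega)$, with $V$ the second coordinate. The resulting $T_n$ is $\rho$-oriented in $\mathcal P$. Under $P$, the pair $(\sqrt n\{T_n-\varphi(P)\},S_n)$ converges to a centred Gaussian pair $(Z,S)$ with

$$
\operatorname{Var}Z=\omega(P),\qquad \operatorname{Cov}(Z,S)=\int\dot\varphi_Ps\,dP .
$$

The sequence $S_n$ is bounded in $L^2$, hence uniformly integrable. Use in (3.1) the truncation of $\sqrt n\{T_n-\varphi(P)\}$ at $\pm c$. Letting $n\to\infty$ and then $c\to\infty$ gives

$$
\liminf_n\mathcal I_n(T_n)\ge\Big(\int\dot\varphi_Ps\,dP\Big)^2\Big/\omega(P).
$$

Thus the supremum of $\mathcal I_n$ over oriented statistics converges to $\mathcal I^\dagger(P,s)$. Take a near-maximizer for each $n$. $\square$

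Now consider a semiparametric model $\{P_{\theta,\vartheta}\}$ with real $\theta$, and take $\rho=\theta$. Suppose that at $P$ it is differentiable in quadratic mean in $\theta$, with score $\dot\ell$. Let $\dot\ell^*$ be the projection of $\dot\ell$ on the orthogonal complement of the nuisance scores, and assume that $\mathcal I^*=\int(\dot\ell^*)^2dP>0$.

**Corollary 3.1.** *The information of $\theta$-oriented statistics can converge to the semiparametric information $\mathcal I^*$ at $P$ if and only if there are dominated pairs $(\varphi_j,\omega_j)$ with*

$$
\dot\varphi_{j,P}\to\dot\ell^*\ \text{ in }L^2(P)\qquad\text{and}\qquad\omega_j(P)\to\mathcal I^* .
$$

*Proof.* The derivative of a polynomial functional $\varphi$ along a path with score $s$ is $\int\dot\varphi_Ps\,dP$. For $\varphi\in\mathcal R$, the gradient is therefore orthogonal to all nuisance scores. So $\dot\ell$ may be replaced with $\dot\ell^*$ in $\mathcal I^\dagger(P,\dot\ell)$. This shows that $\mathcal I^\dagger(P,\dot\ell)\le\mathcal I^*$ and that the condition is sufficient.

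If equality holds, rescale a maximizing sequence so that $\omega_j(P)=\mathcal I^*$ and $\int\dot\varphi_{j,P}\dot\ell^*dP\to\mathcal I^*$. Then

$$
\int(\dot\varphi_{j,P}-\dot\ell^*)^2dP\le2\mathcal I^*-2\int\dot\varphi_{j,P}\dot\ell^*dP\to0. \qquad\square
$$

### 3.2. Models defined by polynomial constraints

In this subsection $\mathcal X$ is a compact metric space. Let $\psi$ be a real polynomial functional, and let $\mathcal C$ be a possibly infinite set of real polynomial functionals. Assume that all of them have continuous kernels. Consider the model

$$
\mathcal P=\{P\in\mathcal M:\chi(P)=0\text{ for all }\chi\in\mathcal C\},
$$

assumed nonempty. Moment restrictions, independence and symmetry can be expressed in this way. For $P\in\mathcal P$ and $\theta\in\psi(\mathcal P)$, define

$$
\sigma_*^2(P)=\inf_{\chi\in\operatorname{span}\mathcal C}\Sigma_{\psi-\chi}(P),\qquad
v(\theta)=\max\{\sigma_*^2(P):P\in\mathcal P,\ \psi(P)=\theta\}.
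$$

The maximum exists because $\mathcal P$ is weakly compact, $\psi$ is continuous and $\sigma_*^2$ is upper semicontinuous. We call $\{P\in\mathcal P:\psi(P)=\theta\}$ the *fibre* over $\theta$.

Call $P$ *nonsingular* if the scores of paths in $\mathcal P$ through $P$ form a linear space whose closure is the orthogonal complement of $\{\dot\chi_P:\chi\in\mathcal C\}$ in the centred $L^2(P)$. At such a point, $\sigma_*^2(P)$ is the semiparametric efficiency bound.

**Theorem 3.2.** *Under these assumptions, the following statements hold.*

*(i) There are estimators $T_n$, $\psi$-oriented in $\mathcal P$, such that*

$$
\sqrt n\{T_n-\psi(P_n)\}\Rightarrow\mathcal N(0,v(\theta))\quad\text{under }P_n
$$

*for every $\theta\in\psi(\mathcal P)$ and every sequence $P_n\in\mathcal P$ with $\psi(P_n)=\theta+O(n^{-1/2})$.*

*(ii) Suppose that $v(\theta)$ is attained at a nonsingular point. Any $\psi$-oriented estimator that is regular there has, on the whole fibre, a limit law with $\mathcal N(0,v(\theta))$ as a convolution factor.*

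*(iii) Suppose that all points of a fibre are nonsingular. A $\psi$-oriented estimator that is efficient throughout that fibre exists if and only if $\sigma_*^2$ is constant on it.*

*Proof.* The function $v$ is bounded and upper semicontinuous on the compact set $\Theta=\psi(\mathcal P)$. Hence the $j$-Lipschitz functions

$$
v_j(\theta)=1/j+\max_{t\in\Theta}\{v(t)-j|\theta-t|\},\qquad\theta\in\mathbb R,
$$

exceed $v$ on $\Theta$ and converge to it there.

Fix $j$. Every point of $\mathcal P$ has a neighbourhood on which $\Sigma_{\psi-\chi}<v_j\circ\psi$ for some $\chi\in\operatorname{span}\mathcal C$. Choose a finite subcover, with corresponding $\chi_1,\dots,\chi_l$, and a subordinate continuous partition of unity $\lambda_1,\dots,\lambda_l$. By convexity,

$$
\int\Big\{\dot\psi_P-\sum_i\lambda_i(P)\dot\chi_{i,P}\Big\}^2dP<v_j(\psi(P)),\qquad P\in\mathcal P.\tag{3.2}
$$

Both sides are continuous on the compact set $\mathcal P$. By the Stone–Weierstrass theorem, we may replace the $\lambda_i$ with polynomial functionals having continuous kernels and keep (3.2).

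Put $\varphi=\psi-\sum_i\lambda_i\chi_i$. On $\mathcal P$ we have $\varphi=\psi$. By the product rule, the left side of (3.2) equals $\Sigma_\varphi(P)$ there. The compact set

$$
\{Q\in\mathcal M:\Sigma_\varphi(Q)\ge v_j(\varphi(Q))\}
$$

is therefore disjoint from $\mathcal P$. Some finite sum of squares of elements of $\mathcal C$ is positive on this set. A large multiple $\beta$ of that sum satisfies

$$
\Sigma_\varphi\le v_j\circ\varphi+\beta\ \text{ on }\mathcal M,\qquad\beta=0\ \text{ on }\mathcal P .
$$

Apply Theorem 2.1 with $\rho=(\varphi,\beta)$ and $V(t,u)=v_j(t)+u$. We obtain estimators $T_{n,j}$ that are $\psi$-oriented in $\mathcal P$ and asymptotically normal with variance $v_j(\psi(P))$, uniformly on $\mathcal P$.

Let $j(n)\to\infty$ so slowly that the Prokhorov error of this approximation tends to zero and $j(n)=o(\sqrt n)$. Then $v_{j(n)}(\psi(P_n))\to v(\theta)$, which proves (i).

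For (ii), apply the convolution theorem (van der Vaart, 1998, Theorem 25.20) at the maximizer. An oriented estimator has the same law at all points of the fibre. This last fact also gives necessity in (iii), and (i) gives sufficiency. $\square$

### 3.3. A greatest nuisance-free subexperiment

We return to an arbitrary standard Borel space and take $\mathcal P=\mathcal M$. Let $\psi$ be a real polynomial functional, with kernel of degree $m$ bounded by $H$. Put

$$
v(\theta)=\sup\{\Sigma_\psi(P):\psi(P)=\theta\},
$$

with $v=0$ outside the range of $\psi$. Write $\mathcal L_\theta(T)$ for the law of a $\psi$-oriented statistic $T$, and $\|\cdot\|$ for total variation distance. Le Cam's deficiency on a set $K$ is

$$
\delta_K(T,T')=\inf_{\mathsf M}\ \sup_{\theta\in K}\big\|\mathsf M\mathcal L_\theta(T)-\mathcal L_\theta(T')\big\|,
$$

where $\mathsf M$ ranges over Markov kernels.

**Theorem 3.3.** *The function $v$ is continuous. There are $\psi$-oriented estimators $T_n$ such that, for every compact $K\subseteq\{v>0\}$,*

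*(i) $\sup_{\theta\in K}\|\mathcal L_\theta(T_n)-\mathcal N(\theta,v(\theta)/n)\|\to0$;*

*(ii) $\sup_{T'}\delta_K(T_n,T')\to0$, where $T'$ ranges over all $\psi$-oriented statistics of $n$ observations.*

*Any two oriented sequences satisfying (ii) are asymptotically equivalent on $K$ in Le Cam's distance.*

*Proof.* *Continuity.* Let $\sigma^2=\Sigma_\psi(P)\ge c>0$, and define

$$
dP_a=\exp\{a\dot\psi_P/\sigma^2-\Lambda(a)\}\,dP,
$$

where $\Lambda(a)$ normalizes. Since $|\dot\psi_P|\le2mH$, we have for $|a|\le1$

$$
\Lambda(a)=\frac{a^2}{2\sigma^2}+O(|a|^3),\qquad
\psi(P_a)=\psi(P)+a+O(a^2),\qquad
\Sigma_\psi(P_a)=\sigma^2+O(|a|).\tag{3.3}
$$

The constants depend only on $c$, $m$ and $H$. By the intermediate value theorem, every $\theta$ in a neighbourhood of $t=\psi(P)$ of uniform size equals $\psi(P_{a(\theta)})$, where

$$
a(\theta)=\theta-t+O(|\theta-t|^2).
$$

Hence $v(\theta)\ge v(t)-O(|\theta-t|)$ whenever $v(t)>c$ and $|\theta-t|$ is small, with the same uniformity. Using this with $t$ fixed gives lower semicontinuity. Using it with $\theta$ fixed gives upper semicontinuity.

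*Proof of (i).* Apply Theorem 2.1 with $\rho=\psi$ and $V=v$, and call the estimator $T_n^0$. Let $\pi_n\to0$ strictly exceed the uniform Prokhorov error in that theorem. Put

$$
T_n=T_n^0+\sqrt{\pi_n/n}\;N',
$$

where $N'$ is an independent standard normal variable. This statistic is still oriented.

By Strassen's theorem, $\sqrt n(T_n^0-\theta)$ can be coupled with a $\mathcal N(0,v(\theta))$ variable so that they differ by more than $\pi_n$ with probability at most $\pi_n$. The law of $\sqrt n(T_n-\theta)$ is thus within $\pi_n+\sqrt{\pi_n}$ of $\mathcal N(0,v(\theta)+\pi_n)$ in total variation. Since $v$ is bounded away from zero on $K$, (i) follows.

*Proof of (ii).* By (i), it suffices to simulate $T'$ from one observation $G\sim\mathcal N(\theta,v(\theta)/n)$. We do so locally and then patch the kernels, following the pattern of Le Cam (1986).

Fix an integer $L$ and let $t\in K$. Choose $P$ with $\psi(P)=t$ and $\sigma^2=\Sigma_\psi(P)\ge v(t)-1/n$. Consider the values $\theta=t+\tau/\sqrt n\in K$ with $|\tau|\le L$. All remainders below are uniform in $t$, $\tau$ and $T'$.

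The statistic $S=\Delta_n(P)$ is sufficient for $\{P_a^n\}$. By (3.3), the likelihood ratio of $P_{a(\theta)}^n$ to $P^n$ is

$$
\ell_n(S)=\exp\big\{(\tau+o(1))S/\sigma^2-\tau^2/(2\sigma^2)+o(1)\big\}.
$$

Let $R$ be the quantile transformation that carries $\mathcal N(0,\sigma^2)$ to the law of $S$ under $P$. By the Berry–Esseen theorem, $R(z)-z\to0$ uniformly on compact sets.

Take $Z\sim\mathcal N(0,\sigma^2)$ and put $\ell(z)=\exp\{\tau z/\sigma^2-\tau^2/(2\sigma^2)\}$. The nonnegative variables $\ell(Z)$ and $\ell_n(R(Z))$ have mean one and differ by $o_P(1)$. The former are uniformly integrable. Therefore

$$
E|\ell(Z)-\ell_n(R(Z))|=2E\{\ell(Z)-\ell_n(R(Z))\}^+\to0 .
$$

So $R$ carries $\mathcal N(\tau,\sigma^2)$ to within $o(1)$, in total variation, of the law of $S$ under $P_{a(\theta)}$. By continuity of $v$, the law of $\sqrt n(G-t)$ is within $o(1)$ of $\mathcal N(\tau,\sigma^2)$.

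Now draw a sample from its conditional distribution given $S=R(\sqrt n(G-t))$, which does not depend on $a$, and compute $T'$ from it. Because $T'$ is oriented, its law under $P_{a(\theta)}$ is $\mathcal L_\theta(T')$. We have constructed a kernel $\mathsf M_t$ with error $o(1)$ for $\theta\in K$ and $|\theta-t|\le L/\sqrt n$.

To patch these kernels, draw $u$ uniformly from $\{0,\dots,L-1\}$ and partition the line at the points $(u+jL)/\sqrt n$, $j\in\mathbb Z$. To each cell that meets $K$, attach $\mathsf M_t$ for some $t\in K$ in that cell. Attach arbitrary kernels to the other cells. Apply to $G$ the kernel of the cell in which it falls.

For a given $\theta$, the probability that an endpoint lies within $\sqrt{L/n}$ of $\theta$ is at most $(2\sqrt L+1)/L$. If none does, Chebyshev's inequality shows that $G$ leaves the cell of $\theta$ with probability at most $\max_Kv/L$. The total error is $o(1)+O(L^{-1/2})$, uniformly in $\theta\in K$ and in $T'$. Letting $L\to\infty$ proves (ii).

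The last assertion follows by applying (ii) in both directions. $\square$

By (ii), for any loss with values in $[0,1]$ that depends on $P$ only through $\theta$, the risk of any rule based on an oriented statistic can be matched by a rule based on $T_n$, up to an error that vanishes uniformly on $K$.

For vector parameters, a best regular oriented estimator need not exist. Let $\mathcal X=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$ and let $\psi$ be the mean. By Theorem 2.1, each of $\theta_1+\theta_2$ and $\theta_1-\theta_2$ has a $\psi$-oriented estimator with asymptotic variance $1$.

On the other hand, the fibre over $0$ contains laws with covariance $\operatorname{diag}(p,1-p)$ for all $p\in(0,1)$. By the convolution theorem, both coordinates of a regular oriented estimator of $\theta$ have limiting variance at least $1$ there. Their sum or their difference then has limiting variance at least $2$.

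## 4. Applications

### 4.1. Kendall's coefficient

Let $\mathcal X=\mathbb R^2$ and $h((x,y),(x',y'))=\mathbb 1\{(x-x')(y-y')>0\}$. Then $\theta$ is the probability of concordance, and Kendall's coefficient is $2\theta-1$ when the margins are continuous.

By Corollary 2.1, there is an estimator that is asymptotically equivalent to the sample proportion of concordant pairs and whose exact law depends on the bivariate distribution through only two numbers. These are $\theta$ and $\Sigma_\psi=4(\int h_P^2\,dP-\theta^2)$.

The greatest nuisance-free experiment can also be computed. Ahlswede and Katona (1978) proved that, among graphs with given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or by the complement of one. Applying this to the concordance graph of a growing sample gives

$$
\int h_P^2\,dP\le\max\{\theta^{3/2},\ (1-\theta)^{3/2}+2\theta-1\}.
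$$

The first value is attained by spreading mass $\sqrt\theta$ uniformly on an increasing segment, and the rest uniformly on a decreasing segment lying entirely below it and to its right. Reflecting this construction for $1-\theta$ gives the second value. Thus

$$
v(\theta)=4\max_{u\in\{\theta,1-\theta\}}(u^{3/2}-u^2).
$$

Counting concordances in disjoint pairs is also oriented, with variance $2\theta(1-\theta)$. At $\theta=1/2$ that variance is $1/2$, whereas the optimum is $\sqrt2-1$.

### 4.2. The difference of two proportions

Let $\mathcal X=\{0,1\}^2$, and let the single constraint be that the covariance of the two coordinates vanishes. The data are then two independent binomial samples of size $n$. For $\theta=p_1-p_2$,

$$
\sigma_*^2=p_1(1-p_1)+p_2(1-p_2),\qquad v(\theta)=(1-\theta^2)/2 .
$$

Theorem 3.2 provides an estimator whose exact distribution depends on $p_1-p_2$ alone and whose asymptotic variance is $(1-\theta^2)/2$. For $|\theta|<1$ the maximizer, given by $p_1+p_2=1$, is nonsingular, so this variance is optimal among regular oriented estimators. It is half the variance obtained by rounding the paired differences to $\pm1$.

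### 4.3. Unspecified density models

Consider the two-sample shift model in $\mathbb R^d$, with independent $Y\sim f$ and $Y'\sim f(\cdot-\theta)$. Suppose that the class of admissible densities $f$ is closed under dilations.

As $f$ is dilated, the total variation distance between the laws of the sample under any two values of $\theta$ tends to zero. Every $\theta$-oriented statistic therefore has a distribution that does not depend on $\theta$.

Hence no choice of multivariate ranks gives an informative experiment that is nuisance-free at all $\theta$. In this model, localization at $\theta_0$, as in Hallin, Werker and Zhou (2026), cannot be avoided.

## 5. Conclusions

For a bounded U-parameter in the nonparametric model, the asymptotic covariance matrix is the only part of the nuisance that cannot be removed exactly without loss of efficiency. For a real parameter it can be removed as well, and the cost is precisely the passage to the least favourable variance. In arbitrary i.i.d. models, Theorem 3.1 identifies the information that survives exact marginalization.

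Orientation holds at every sample size, but optimality is asymptotic and we give no rates. For kernels of degree at least two, the construction is an existence proof and we make no claim of computational efficiency. Theorem 3.3 is proved only for real parameters in the nonparametric model. Dependent observations are not covered.

## Appendix A. Randomization and boundedness

Neither assumption can be dropped, even in Example 1.1. The following argument is in the spirit of Bahadur and Savage (1956) and Hoeffding (1977).

**Proposition A.1.** *Let $\mathcal X$ be an interval with nonempty interior. Let $T$ be oriented, in the model of finitely supported laws, with respect to the first $r$ moments. If $T$ is nonrandomized, or if $\mathcal X$ is unbounded, then $T$ has the same distribution under all $P\in\mathcal M$.*

*Proof.* Fix a measurable set $B$, and let $\phi$ be the symmetrization of $x\mapsto\Pr(T\in B\mid x)$. Fix $x_2,\dots,x_n\in\mathcal X$. Let $\nu$ be the signed measure that represents the divided difference at $r+2$ distinct points of $\mathcal X$. It annihilates all polynomials of degree at most $r$.

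Let $P$ have as its support these $r+2$ points together with $x_2,\dots,x_n$. For small $t$, $P+t\nu$ is a probability measure with the same first $r$ moments as $P$. Differentiating $\int\phi\,d(P+t\nu)^n$ at $t=0$ gives

$$
\int\phi\,d\nu\,dP^{n-1}=0 .
$$

The left side is a homogeneous polynomial in the weights of $P$ that vanishes on the open simplex. All its coefficients are therefore zero. By the symmetry of $\phi$,

$$
\int\phi(z,x_2,\dots,x_n)\,\nu(dz)=0 .
$$

So $\phi$ is a polynomial of degree at most $r$ in each argument. It is bounded, and it takes finitely many values if $T$ is nonrandomized. Under either hypothesis it is constant in each argument, and hence constant. $\square$
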